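# Joint Capture: Which Inference Patterns Fit into the Virtual Triple Space?

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based knowledge graph embeddings represent relations as convex regions and inference patterns as inclusions between regions. ExpressivE captures each standard pattern on its own, yet it has remained unknown (1) which kinds of patterns it captures *jointly*, (2) how much richer convex regions can add, and (3) whether one can decide that a given set of patterns fits. We answer these questions for the seven standard Horn patterns. Exactly three maximal combinations of pattern types are always capturable by ExpressivE, and no coordinate-wise convex model has more. One of them contains hierarchy, intersection, and general composition. If a *single* symmetry pattern is added to it, deciding whether an unwanted pattern can be avoided becomes $\exists\mathbb R$-complete for ExpressivE, $\Sigma^0_1$-complete for polytopes, $\Pi^0_1$-complete for convex regions, and $\Sigma^1_1$-complete for closed convex regions. For the last three classes, we prove that joint capture is either in P or undecidable for each of the 128 combinations of pattern types, and we locate the boundary both with and without a knowledge graph.

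## 1 Introduction

Knowledge graph embedding models (KGEs) predict missing triples $r(a,b)$ of a knowledge graph (KG) from vector representations. Region-based KGEs embed entities as points in $\mathbb R^d$ and relations as regions in $\mathbb R^{2d}$, called the *virtual triple space* by Pavlović & Sallinger (2023).

**Inference Patterns.** KGEs are commonly compared by the patterns of Table 1. ExpressivE (Pavlović & Sallinger, 2023), whose regions are hyper-parallelograms, captures each of them. A domain, however, is described by many interacting patterns. An embedding should satisfy all of them without being forced to satisfy others.

**Table 1:** The pattern types, written as conditions on regions, and the three maximal languages that ExpressivE always captures. Here $r\circ s=\{(x,z):\exists y\ (x,y)\in r,\ (y,z)\in s\}$.

| Inference Pattern | $F_1$ | $F_2$ | $F_3$ |
|---|:-:|:-:|:-:|
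| Symmetry (Sym): $r\subseteq r^{-1}$ | ✗ | ✓ | ✓ |
| Anti-symmetry (Anti): $r\cap r^{-1}=\emptyset$ | ✓ | ✗ | ✓ |
| Inversion (Inv): $r=s^{-1}$ | ✗ | ✓ | ✓ |
| General composition (Comp): $r\circ s\subseteq t$ | ✓ | ✗ | ✗ |
| Hierarchy (Hier): $r\subseteq s$ | ✓ | ✓ | ✓ |
| Intersection (Int): $r\cap s\subseteq t$ | ✓ | ✓ | ✗ |
| Mutual exclusion (Excl): $r\cap s=\emptyset$ | ✗ | ✗ | ✓ |

**Challenge.** Earlier work gives sufficient conditions for joint capture and individual counterexamples. Charpenay & Schockaert (2024) point out that it is unclear when ExpressivE captures sets of composition patterns. To our knowledge, it was not even known whether joint capture by convex regions is decidable. Ordinary entailment between these patterns takes polynomial time, so one might expect a simple criterion, and a sufficiently rich convex model that succeeds whenever any convex model does.

**Contribution.** We determine where this expectation holds and where it fails. In particular:

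- We **classify the languages that ExpressivE always captures**. They are the subsets of $F_1$, $F_2$, and $F_3$. Thus, it captures every set of hierarchy, intersection, and composition patterns, however recursive.
- We determine the **exact complexity for four region shapes**. For closed convex regions, the problem lies outside the arithmetical hierarchy.
- We prove **two dichotomies between P and undecidability**. In particular, for one fixed set of intersection and mutual exclusion patterns, it is undecidable whether a given KG has a convex embedding.
- We show that **no computable number of parameters suffices** for polytopes, and that ExpressivE sometimes needs irrational parameters.

**Organization.** Section 2 defines the problems and Section 3 discusses related work. Section 4 explains how patterns compute with regions. Section 5 states the results and Section 6 concludes. All proofs are in the appendix.

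## 2 Joint Capture

**Patterns.** Let $\mathbf R$ be a finite nonempty set of relations. The relations within one pattern are pairwise distinct. Anti and Excl are *negative*, and the other types are *positive*. We treat an inversion as two implications. A *language* $F$ is a set of pattern types. We leave out compositional definition ($r\circ s=t$), since such patterns express semigroup presentations, for which ordinary entailment is already undecidable.

**Configurations.** A *configuration* of dimension $d$ assigns to each relation a region in $\mathbb R^d\times\mathbb R^d$, denoted by the same letter. Regions may be empty. A configuration is *coordinate-wise* if each region is a product of $d$ planar factors, the $j$-th constraining the $j$-th head and tail coordinates. The factors of ExpressivE are
$$\{(x,y): |x-c^h-r^ty|\le d^h,\ \ |y-c^t-r^hx|\le d^t\}.$$
They include all parallelograms, segments, points, and the empty set.

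**Capturing.** A configuration captures a set $\Psi$ of patterns *exactly* if its regions satisfy $\Psi$. It captures a set of $F$-patterns *exactly and exclusively* if, moreover, every positive $F$-pattern that it satisfies is entailed by $\Psi$. Pavlović & Sallinger (2023) exempt patterns whose body is never satisfied. Like Charpenay & Schockaert (2024), we do not, as one could otherwise capture compositions by making them empty.

**Decision Problems.** For a class $\mathcal C$ of configurations of unrestricted dimension, we consider three problems.

- *Capturing:* Does a configuration in $\mathcal C$ capture $\Psi$ exactly and exclusively?
- *Separation:* Given also a positive pattern $\phi$, does a configuration in $\mathcal C$ satisfy $\Psi$ and violate $\phi$?
- *Realization:* Given also finite sets $G^+,G^-$ of triples, is there a configuration in $\mathcal C$ satisfying $\Psi$, with entity embeddings that make $G^+$ true and $G^-$ false?

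The last two problems do not depend on how exclusiveness is defined. Separation from an implication is realization with its body as $G^+$ and its head as $G^-$.

## 3 Related Work

**Coordinate-Wise Models.** Joint capture was proposed as a criterion by Abboud et al. (2020). Charpenay & Schockaert (2024) show that octagons capture all sets of $F_2$-patterns, and they use Helly's theorem to obtain a counterexample with intersection and mutual exclusion. These two cases of Theorem 5.1 are essentially theirs. They also capture composition rules when no nontrivial entailed rule repeats a relation. Pavlović et al. (2024) capture further path rules with cross-coordinate constraints. Both composition results demand exclusiveness for paths of every length, so they are incomparable with our result on $F_1$.

**General Convex Models.** Gutiérrez-Basulto & Schockaert (2018) represent quasi-chained rules by placing entities at the vertices of a simplex. They also show by a midpoint argument that mutual exclusion can prevent convex models. We use both ideas. Bourgaux et al. (2024) systematize such incompleteness phenomena. Redlich & Bosse (2027) prove NP-completeness for the existence of box models in a logic without binary relations.

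**Geometry as Computation.** Monniaux (2019) uses points on a parabola to prove that the existence of polyhedral program invariants is undecidable, and Monniaux (2026) obtains this for linear arithmetic. Our polytope bound is of the same nature, and we borrow the parabola. There, the input supplies numbers and arithmetic, whereas patterns contain neither. We also use classical ideas: arithmetic by incidence constructions, going back to von Staudt and Mnëv (1988), and linear maps built from joins and meets (cf. Lipshitz, 1974).

**Our Work.** We replace sufficient conditions and counterexamples by complete classifications. The main new constructions are a composition-stable family of parallelograms, a gadget that extracts a real unknown from a parallelogram, and a gadget that turns closedness into an inference rule with infinitely many premises.

## 4 Computing in the Virtual Triple Space

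Suppose that a pair $(x_0,x_1)$ violates a hierarchy pattern, and identify the segment from $x_0$ to $x_1$ with $[0,1]$. One symmetry pattern and a few compositions produce all four corners of $[0,1]^2$. Convexity then draws segments, and intersection patterns mark their crossings. This constructs every rational polygon, and composing with a segment applies an affine map.

**Inclusion Systems.** Let $k\in\{1,2\}$, let $\Delta\subset\mathbb R^k$ be a simplex with rational vertices $v_0,\dots,v_k$, and let $\Omega=\Delta\times\Delta$, with diagonal $I$. A *system* is a finite list of inclusions $\tau\subseteq X$ together with a goal variable. Here $X$ is a variable, and the term $\tau$ is built by $\cap$ and $\circ$ from variables and nonempty rational polytopes in $\Omega$. A *solution* assigns convex subsets of $\Omega$ to the variables so that all inclusions hold and the goal omits $(v_0,v_k)$.

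**Lemma 4.1 (Simulation).** *From a system, one can compute a positive pattern $\phi$ and a set $\Psi$ of Hier, Int, and Comp patterns plus one Sym (or, alternatively, one Inv) pattern, such that:*

*(a) If a convex configuration of any dimension separates $\Psi$ from $\phi$, the system has a solution. The solution is closed if the configuration is.*

*(b) If the system has a solution by polytopes (by closed sets), then a $k$-dimensional configuration of polytopes (of closed convex sets) separates $\Psi$ from $\phi$.*

*For $k=1$, the pattern $\phi$ is a hierarchy.*

## 5 Joint Capturing Capabilities

### 5.1 ExpressivE

For $F_1$, we use rectangles with slopes $\pm1$ and three movable sides. The sides record whether a relation holds on the first edge, the second edge, and the shortcut of a two-step path. This small family respects composition and intersection at once (Appendix C).

**Theorem 5.1 (Classification).** *The following are equivalent for a language $F$.*

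1. *ExpressivE captures every set of $F$-patterns exactly and exclusively.*
2. *Coordinate-wise convex configurations capture every such set exactly and exclusively.*
3. *$F$ is contained in $F_1$, $F_2$, or $F_3$.*

*In this case, ExpressivE needs at most $2|\mathbf R|^2$ dimensions.*

### 5.2 Region Shapes

Within $F_1$, separation is therefore just non-entailment. One symmetric relation changes this, and the outcome depends on the admitted shapes (Appendices D and E). Below, $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. The classes $\Sigma^0_1$ and $\Pi^0_1$ consist of the recursively enumerable (r.e.) problems and their complements, and $\Sigma^1_1$ is the first existential level of the analytical hierarchy.

**Theorem 5.2 (Exact Complexity).** *Separation is*

*(a) $\exists\mathbb R$-complete for ExpressivE,*

*(b) $\Sigma^0_1$-complete for polytopes,*

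*(c) $\Pi^0_1$-complete for convex regions,*

*(d) $\Sigma^1_1$-complete for closed convex regions.*

*Hardness holds for sets of Hier, Int, and Comp patterns with a single Sym pattern.*

Consequently, no effective calculus derives exactly the patterns that are forced on polytopes, or on closed convex regions. The proofs also limit what a parameterization can achieve.

**Corollary 5.3.** *(a) No computable function of $|\mathbf R|$ bounds the number of inequalities per region needed for the separations that polytopes can achieve. (b) Some separation is achieved by ExpressivE, but in no dimension with rational parameters.*

### 5.3 The Boundary of Decidability

Let $\mathcal C$ be any class of convex configurations that contains all polytope configurations. The next two theorems cover every language (Appendix F).

**Theorem 5.4 (Patterns Alone).** *If $F$ lacks Comp, or lacks both Sym and Inv, then $\mathcal C$ captures every set of $F$-patterns exactly and exclusively. For every other $F$, capturing is in P if $F$ lacks Int, and undecidable if $F$ contains Int. The undecidability also holds for coordinate-wise polygons.*

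A KG can supply the geometry that symmetry and composition supplied above. Undecidability then arises even from patterns that only speak about one entity pair.

**Theorem 5.5 (Patterns and Triples).** *If $F$ contains Int and one of Comp, Excl, and Anti, then realization in $\mathcal C$ is undecidable, already for one fixed set $\Psi$ of $F$-patterns. With Excl or Anti, this holds for $G^-=\emptyset$. For every other $F$, realization is in P.*

## 6 Conclusion

We have shown that (i) ExpressivE always captures every language that coordinate-wise convex models always capture, (ii) one symmetry pattern beyond $F_1$ lets convex regions simulate arbitrary computations, and (iii) the boundary between P and undecidability can be read off from the pattern types. Our exclusiveness results concern the patterns of Table 1, not longer rules. We leave open whether Theorem 5.2(d) holds for coordinate-wise configurations.

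## References

R. Abboud, İ. İ. Ceylan, T. Lukasiewicz, and T. Salvatori. BoxE: A box embedding model for knowledge base completion. *NeurIPS*, 2020.

M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is ∃ℝ-complete. *STOC*, 2018.

C. Bourgaux, R. Guimarães, R. Koudijs, V. Lacerda, and A. Ozaki. Knowledge base embeddings: Semantics and theoretical properties. *KR*, 2024.

V. Charpenay and S. Schockaert. Capturing knowledge graphs and rules with octagon embeddings. *IJCAI*, 2024.

V. Gutiérrez-Basulto and S. Schockaert. From knowledge graph embedding to ontology embedding? An analysis of the compatibility between vector space representations and rules. *KR*, 2018.

L. Lipshitz. The undecidability of the word problems for projective geometries and modular lattices. *Trans. AMS*, 193:171–180, 1974.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

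N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics* 1346, 1988.

D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. *Acta Informatica*, 56, 2019.

D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

A. Pavlović and E. Sallinger. ExpressivE: A spatio-functional embedding for knowledge graph completion. *ICLR*, 2023.

A. Pavlović, E. Sallinger, and S. Schockaert. Faithful differentiable reasoning with reshuffled region-based embeddings. arXiv:2406.09529, 2024.

J. C. Redlich and S. Bosse. Local boxes are not enough: Forced classifications and complexity of box models for metric-temporal rules. arXiv:2612.45112, 2027.

H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

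A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

## A Overview of the Appendix

Appendix B provides basic tools and proves Lemma 4.1. Appendix C proves Theorem 5.1. Appendix D simulates counter machines in the plane. Appendix E proves Theorem 5.2 and Corollary 5.3, and Appendix F proves Theorems 5.4 and 5.5. We freely use that the first-order theory of the reals is decidable and admits quantifier elimination (Tarski, 1951).

## B Basic Tools and Proof of the Simulation Lemma

**Closure.** For a set $G$ of triples, let $G^*$ be its closure under the positive patterns of $\Psi$. It is computable in polynomial time. We call $G$ *consistent* if $G^*$ violates no negative pattern. We read bodies as triples on the entity pair $(0,1)$ and, for Comp, on $(1,2)$. A positive implication is not entailed iff its body is consistent and its head is outside the body's closure.

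**Lemma B.1 (Products).** *In a coordinate-wise configuration, an implication or negative pattern holds iff its body is unsatisfiable in some coordinate or it holds in every coordinate.*

**Proof.** A body is satisfied iff it is satisfied in each coordinate, and likewise for a head. This gives sufficiency. Conversely, a violation in one coordinate, combined with body instances in all others, violates the pattern. ∎

**Lemma B.2 (Pull-Back).** *Let $\Delta$ be a simplex and $\pi:\Delta\to\mathbb R^d$ be affine. The regions $\{(x,y)\in\Delta^2:(\pi x,\pi y)\in r\}$ satisfy every pattern that the regions $r$ satisfy. Convexity, closedness, and being a polytope are preserved.*

**Proof.** A violating tuple maps to a violating tuple. The second claim holds for affine preimages within $\Delta^2$. ∎

In a realization by such regions, we may thus assume that the entities $a$ are the unit vectors $\mathbf e_a$ and that all regions lie in $\Delta^2$, where $\Delta$ is their convex hull.

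**Lemma B.3 (Frame).** *Let $k\in\{1,2\}$. There are patterns under which the triples $e_{01}(0,1),\dots,e_{k-1,k}(k-1,k)$ give each relation $e_{ij}$, $0\le i,j\le k$, exactly the pair $(i,j)$. They are Comp patterns, one Sym or Inv pattern of our choice, and, only for $k=1$, at most one Hier pattern. Setting $e_{ij}=\{(v_i,v_j)\}$, with at most one auxiliary segment, satisfies them.*

**Proof.** Take $e_{ij}\circ e_{j,j+1}\subseteq e_{i,j+1}$ for $i\ne j$, with indices modulo $k+1$. It remains to produce $e_{k0}$. With Inv, require $e_{k0}=e_{0k}^{-1}$. With Sym, take a symmetric relation $m$ with $e_{01}\subseteq m$ if $k=1$, and $e_{01}\circ e_{12}\subseteq m$ if $k=2$. Add $m\circ e_{0k}\subseteq e_{kk}$ and $e_{kk}\circ m\subseteq e_{k0}$. Geometrically, $m$ is the segment from $(v_0,v_k)$ to $(v_k,v_0)$. ∎

**Proof of Lemma 4.1.** Call a polytope *constructible* if it arises from the singletons $\{(v_i,v_j)\}$ by $\cap$, $\circ$, and convex hulls of finite unions. Both $\Omega$ and $I$ are constructible. Call $p\in\Delta$ constructible if $\{(p,p)\}$ is. For constructible $p,q$, we obtain $\{(p,q)\}=\{(p,p)\}\circ\Omega\circ\{(q,q)\}$.

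Let $p\ne q$ and $p_t=(1-t)p+tq$. The segment from $(p,p_{1/n})$ to $(q,p)$ meets $I$ exactly in $(p_{1/(n+1)},p_{1/(n+1)})$. Hence all $p_{1/n}$ are constructible. The point $p_{j/n}$ lies at fraction $(j-1)/(n-1)$ of the segment from $p_{1/n}$ to $q$, so it is constructible by induction on $n$. This yields all rational points of $\Delta$, and hence all nonempty rational polytopes in $\Omega$.

Start with the patterns of Lemma B.3. Introduce a relation for each construction step, subterm, and variable. Translate $\cap$ into Int, $\circ$ into Comp, and hulls and inclusions into Hier. Copies made by Hier keep the relations within a pattern distinct. With $g$ the goal, let $\phi$ be $e_{01}\subseteq g$ for $k=1$ and $e_{01}\circ e_{12}\subseteq g$ for $k=2$.

For (a), let $x_0,\dots,x_k$ violate $\phi$ and pull back along $v_i\mapsto x_i$. All operations are monotone, so each relation contains the value of the construction or subterm that it names. The variables thus form a solution. For (b), give each relation exactly the value that it names. Polytopes and compact convex sets are both closed under $\cap$ and $\circ$. ∎

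**Two Abbreviations.** First, a rational point $(p,q)$ is *forbidden* in $X$ by including $\{(v_0,p)\}\circ X\circ\{(q,v_k)\}$ in a fresh goal variable. Second, for rational affine bijections $f,g$, we write $(f\times g)X$ for the image of $X$ intersected with $\Omega$. This is the term $A\circ X\circ B$ with $A=\{(f(x),x)\}\cap\Omega$ and $B=\{(y,g(y))\}\cap\Omega$.

**Eliminating Hierarchy.** Give each relation $r$ a twin $r'$. Replace $r\subseteq s$ by $r\cap r'\subseteq s$ and $r\cap r'\subseteq s'$, and add primed copies of all other patterns and of all true triples. Replace an unwanted hierarchy $r\subseteq g$ by $r\cap r'\subseteq g$. A configuration for the old instance yields one for the new instance by setting $r'=r$. Conversely, the regions $r\cap r'$ solve the old instance, and they are convex if the new regions are.

## C Proof of the Classification

The implication (1)⇒(2) is immediate.

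### C.1 The Three Languages: (3)⇒(1)

**Language $F_1$.** We use one coordinate for each positive body. Its closure involves only the pairs $(0,1)$, $(1,2)$, and $(0,2)$. Let $\alpha_r,\beta_r,\gamma_r\in\{0,1\}$ indicate whether $r$ holds on these pairs, and give $r$ the factor
$$1\le y-x\le3+\gamma_r,\qquad -1-\alpha_r\le x+y\le1+\beta_r.$$
The Hier and Int patterns of $\Psi$ hold side by side, and Anti holds since $y>x$. Let $r\circ s\subseteq t$ belong to $\Psi$, so that $\gamma_t\ge\alpha_r\beta_s$. For $(x,y)\in r$ and $(y,z)\in s$,
$$2\le z-x=(y+z)-(x+y)\le2+\alpha_r+\beta_s\le3+\gamma_t,$$
$$-1\le(x+y)+(z-y)=x+z=(y+z)-(y-x)\le1.$$
Hence $(x,z)\in t$, and each coordinate satisfies $\Psi$.

The factor of $r$ contains $(-2,0)$, $(0,2)$, and $(-2,2)$ iff $\alpha_r=1$, $\beta_r=1$, and $\gamma_r=1$, respectively. So each non-entailed positive pattern fails in the coordinate of its body. All factors contain $(-1,0)$ and $(0,1)$, so every positive body is satisfiable in every coordinate. Lemma B.1 gives exclusiveness.

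**Language $F_2$.** Again we use one coordinate per positive body. Let $\alpha_r,\bar\alpha_r$ indicate whether its closure contains $r(0,1)$ and $r(1,0)$. Give $r$ the segment $\{(x,-x):-\alpha_r\le x\le\bar\alpha_r\}$. These segments satisfy the positive patterns of $\Psi$ and contain $(0,0)$. The points $-1,1$ violate every non-entailed implication with this body. Lemma B.1 applies.

**Language $F_3$.** Take the coordinates just described for the positive patterns, and add one for each negative pattern $p\cap q=\emptyset$, where $q=p^{-1}$ for Anti. Write $r\sqsubseteq\rho$ if the closure of $r(0,1)$ contains $\rho(0,1)$, for a relation or inverse relation $\rho$. Give $r$ the points of $[-1,1]^2$ with
$$x=1\text{ if }r\sqsubseteq p,\quad x=-1\text{ if }r\sqsubseteq q,\quad y=1\text{ if }r\sqsubseteq p^{-1},\quad y=-1\text{ if }r\sqsubseteq q^{-1}.$$
This coordinate satisfies the positive patterns and $p\cap q=\emptyset$. The factor of $r$ is empty only if $r(0,1)$ is inconsistent. Since positive bodies are single atoms here, Lemma B.1 applies again.

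Each construction uses at most $2|\mathbf R|^2$ coordinates. ∎

### C.2 The Obstructions: (2)⇒(3)

A language contained in none of the $F_i$ either contains Comp and one of Sym, Inv, and Excl, or contains Int and Excl, or contains Int, Anti, and one of Sym and Inv. In each case, we give a set that no coordinate-wise convex configuration captures exactly and exclusively.

**Case 1: Comp with Sym or Inv.** Take the frame for $k=2$. A pattern $e_{jh}\circ e_{hl}\subseteq c$ with $h\neq j$ places the pair $(j,l)$ in $c$. For $i\in\{0,1,2\}$, place both pairs $(0,j)$ with $j\ne i$ in $a_i$. Place $(i,2)$ and $(i+1\bmod3,\,0)$ in $b_i$, and add $a_i\circ b_i\subseteq g$. The closure gives $g$ only the pair $(0,0)$, so $e_{01}\circ e_{12}\subseteq g$ is not entailed.

Let $x_0,x_1,x_2$ instantiate its body in a configuration satisfying these patterns. Each $a_i\circ b_i$ contains $(x_0,x_0)$, so $a_i\circ b_i\subseteq g$ holds in every coordinate. In any coordinate, some $x_i$ lies between the other two values. There, convexity gives $(x_0,x_i)\in a_i$ and thus $(x_0,x_2)\in g$. The non-entailed pattern therefore holds.

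**Case 2: Comp with Excl.** For $i,k\in\{\pm1,\pm2,\pm3\}$, let $\chi(i,k)$ be the sign of $ik$ if $|i|\ne|k|$ and the opposite sign otherwise. Take $a_i\circ b_k\subseteq p_{\chi(i,k)}$ and $p_+\cap p_-=\emptyset$. The patterns with the opposite heads are not entailed, so exclusiveness makes every $a_i\circ b_k$ nonempty. By Lemma B.1, some coordinate satisfies all the patterns. We work in this coordinate.

The tail interval of every $a_i$ meets the head interval of every $b_k$. Two disjoint intervals cannot both meet each of two other disjoint intervals. So one of the two families intersects pairwise, by symmetry that of the $a_i$. By Helly's theorem on the line, there are $(y_k,z_k)\in b_k$ for $k=1,2,3$ such that $y_k$ lies in the tail intervals of all $a_i$. After renumbering, $y_2=(1-\lambda)y_1+\lambda y_3$ with $\lambda\in[0,1]$.

For $k=1,3$, choose $(x_k,y_k)\in a_2$ and $(x'_k,y_k)\in a_{-2}$. Let $x,x',z$ be the combinations of the $x_k$, $x'_k$, and $z_k$ with the same weights. Then $(x,y_2)\in a_2$ and $(x',y_2)\in a_{-2}$, and therefore
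$$(x,z),\ (x',z_2)\in p_+,\qquad (x',z),\ (x,z_2)\in p_-.$$
Both pairs have the same midpoint, a contradiction.

**Case 3: Int with a negative pattern.** Take $b_i\cap b_i'\subseteq a_k$ for distinct $i,k\in\{1,\dots,4\}$, along with $a_1\cap a_2\subseteq p$, $a_3\cap a_4\subseteq q$, and $p\cap q=\emptyset$. Without Excl, enforce the last condition by $p\cap q\subseteq n$ for an anti-symmetric $n$. Either declare $n$ symmetric, or add $n'=n^{-1}$ and $p\cap q\subseteq n'$.

Since $b_i\cap b_i'\subseteq a_i$ is not entailed, exclusiveness makes any three of the $a_k$ intersect. So the two patterns with heads $p,q$ hold in every coordinate. By Helly's theorem in the plane, all four $a_k$ intersect in every coordinate. Thus $p\cap q\ne\emptyset$, a contradiction. ∎

## D Counter Machines in the Plane

A deterministic two-counter machine has an accepting and a rejecting halting state. Any other state $q$ either increments counter $i$ and goes to $q'$, or tests counter $i$. A test goes to $q'$ if the counter is zero, and otherwise decrements it and goes to $q''$. The machine starts in $q_0$ with counters $(n,0)$.

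Let $\Omega=[0,1]^2$, $p_1=2$, and $p_2=3$. The *code* of the counters $(a,b)$ is $2^{-a}3^{-b}$. Put $u(x)=(x,x^2)$ and $T_\lambda(x,y)=(\lambda x,\lambda^2y)$. Consider the system
$$\{u(1)\}\subseteq V,Z_1,Z_2,\quad T_{1/2}V\subseteq V,\quad T_{1/3}V\subseteq V,\quad T_{1/3}Z_1\subseteq Z_1,\quad T_{1/2}Z_2\subseteq Z_2,\quad \Omega\subseteq X_{\rm reject},$$
$$\text{increments: }\ T_{p_i}X_{q'}\subseteq X_q,\qquad\text{tests: }\ Z_i\cap X_{q'}\subseteq X_q,\quad T_{1/p_i}(V\cap X_{q''})\subseteq X_q,$$
where $u(2^{-n})$ is forbidden in $X_{q_0}$.

**Proposition D.1.** *If the machine rejects $n$, the system has no solution. If it accepts $n$, the system has a solution by rational polygons.*

**Proof.** In any solution, $V$ contains $u(c)$ for all codes $c$, and $Z_i$ does so for the codes whose counter $i$ is zero. Backward induction along a rejecting run gives $u(c)\in X_q$ whenever the run visits $q$ with code $c$. This includes the forbidden point.

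Now let the run accept. The set
$$S=\{c\,2^i3^j\le4:\ c\text{ is a code in the run},\ i,j\in\mathbb N\}$$
is finite. Choose a rational $\varepsilon\in(0,\frac12]$ with $(1/s-1)^2\ge\varepsilon$ for all $s\in S\setminus\{1\}$, and define
$$H_s=\{(x,y):y/s^2-2x/s+1\ge\varepsilon\}.$$
The map $T_\lambda$ sends $H_s$ onto $H_{\lambda s}$, and $u(s)\notin H_s$. Moreover, $u(1)\in H_s$ for $s\in S\setminus\{1\}$, and $\Omega\subseteq H_s$ for $s>4$.

Set $Y=\Omega\cap\bigcap_{s\in N(Y)}H_s$ for each displayed variable $Y$, where

- $N(V)$ is $S$ without the codes,
- $N(Z_i)$ is $S$ without the codes whose counter $i$ is zero,
- $N(X_q)$ is the set of codes with which the run visits $q$.

The inclusions of constants hold, and the forbidden point is omitted. We check the other inclusions one half-plane at a time.

For an inclusion $T_{1/p}Y\subseteq Y$ with $Y\in\{V,Z_1,Z_2\}$, let $s\in N(Y)$. Either $ps>4$ or $ps\in N(Y)$. In both cases $Y\subseteq H_{ps}$, as required.

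Next, let $s\in N(X_q)$. For an increment, $s/p_i\in N(X_{q'})$. For a test on a zero counter, $s\in N(X_{q'})$, while $p_is\le3$ is not a code and so lies in $N(V)$. For a test on a nonzero counter, $s\in N(Z_i)$ and $p_is\in N(X_{q''})$. In every case, the left-hand sides lie in $H_s$. ∎

From now on, fix two effectively inseparable r.e. sets $A,B$. We use the standard fact that no decidable set contains one and avoids the other, and that every r.e. set doing so is $\Sigma^0_1$-complete (Rogers, 1967). Also fix a machine that accepts $n=2^e$ for $e\in A$ and rejects it for $e\in B$ (Minsky, 1967).

## E Proof of the Exact Complexity

### E.1 Polytopes and Convex Regions

For polytopes, enumerate the dimension and the number of inequalities. Each choice gives a decidable sentence over the reals, so separation is r.e.

For convex regions, pull back to the simplex of the entities and start with the convex hulls of the true pairs. At each stage, replace every region by the convex hull of itself and the left-hand sides of all positive implications with that head. All stages are computable rational polytopes. Their increasing union is convex, satisfies the positive patterns, and is contained in every pulled-back realization. Hence an instance is negative iff some stage violates a negative pattern or contains a false pair. This is an r.e. condition.

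Proposition D.1 and Lemma 4.1 map each $e$ to an instance that is solved by polygons for $e\in A$, and by no convex configuration for $e\in B$. The r.e. set of indices solved by polytopes thus contains $A$ and avoids $B$. The r.e. set of indices with no convex solution contains $B$ and avoids $A$. This proves Theorem 5.2(b) and (c).

Pulling back reduces the dimension to at most two and adds at most six inequalities per region. A computable bound on the number of inequalities would therefore decide separation. This proves Corollary 5.3(a). ∎

### E.2 Closed Convex Regions

**Upper Bound.** After pulling back, all regions are compact. Code each by a list of rational open balls whose union is its complement. A positive pattern says that, for each closed rational ball inside a listed ball of its head, no body instance has its head pair in that ball. By compactness, each such statement, if true, is witnessed by finitely many listed balls. It is therefore arithmetical in the codes. The same applies to negative patterns, to convexity (closure under midpoints), and to the conditions on triples. Quantifying existentially over the codes gives $\Sigma^1_1$.

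**Stack Programs.** Let $\Sigma=\{1,\dots,m\}$ with $m\ge3$, and let $\epsilon$ be the empty word. A *program* has predicates on $\Sigma^*\times\Sigma^*$ and finitely many rules of the forms
$$P(\epsilon,\epsilon),\qquad P(v,w)\land P'(v,w)\Rightarrow Q(v,w),\qquad P(v,w)\Rightarrow Q(\sigma v,w),\qquad P(\sigma v,w)\Rightarrow Q(v,w),$$
with $\sigma\in\Sigma$, and the analogous push and pop rules for $w$. It also has one *limit rule*: if $L(3^nv,\epsilon)$ holds for infinitely many $n$, then $W(v,\epsilon)$ holds. All rules are monotone, so there is a least model.

It is $\Sigma^1_1$-complete to decide whether a primitive recursive tree $T\subseteq\mathbb N^{<\omega}$ has an infinite branch (Kleene; see Rogers, 1967). Code nodes by words over $\{1,2\}$, with root $\epsilon$. Consider a nondeterministic two-stack machine that guesses a node $v$ and a number $n$. It verifies that $v\notin T$, or that $W(v',\epsilon)$ holds for the first $n$ children $v'$ of $v$ in $\mathbb N^{<\omega}$. It then stops in state $L$ with stacks $(3^nv,\epsilon)$.

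This machine translates into a program with one predicate per state. To query $W$, it keeps only $v'$ on the first stack and intersects with a copy of $W$ that is closed under all pushes on the second stack. Empty-stack tests work likewise. Let $W$ be the head of the limit rule only. Then the nodes $v$ with $W(v,\epsilon)$ form the least set that contains all nodes outside $T$ and every node whose children it all contains. Hence $W(\epsilon,\epsilon)$ fails in the least model iff $T$ has an infinite branch.

**Geometry of Words.** Let $\Delta$ have vertices $(0,0),(1,0),(1,1)$. Let $K=\{(x,y)\in\Delta:y\ge x^2\}$, which is the convex hull of $u([0,1])$. With $b=2m+1$, define
$$f_\sigma(x)=\frac{2\sigma+x}{b},\qquad x_\epsilon=0,\qquad x_{\sigma w}=f_\sigma(x_w),\qquad u_w=u(x_w).$$
Let $\Phi_\sigma$ be the affine bijection with $\Phi_\sigma(u(x))=u(f_\sigma(x))$. It maps $\{y\ge x^2\}$ onto itself and $K$ into $K$. Let $\ell_w$ be the affine function with $\ell_w(u(x))=b^{2|w|+2}(x-x_w)^2$. The point $0$ and the intervals $f_\sigma([0,1])$ are at least $1/b$ apart. Therefore:

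1. $\ell_w\ge0$ on $K$, $\ell_w(u_w)=0$, and $\ell_{\sigma w}(\Phi_\sigma(p))=\ell_w(p)$.
2. $\ell_w\ge1$ on $\Phi_\sigma(K)$ unless $w$ begins with $\sigma$, and $\ell_w(u_\epsilon)\ge1$ unless $w=\epsilon$.

**The System.** Use a variable $X_P$ for each predicate. Translate the four kinds of rules into
$$\{(u_\epsilon,u_\epsilon)\}\subseteq X_P,\quad X_P\cap X_{P'}\subseteq X_Q,\quad(\Phi_\sigma\times\mathrm{id})X_P\subseteq X_Q,\quad(\Phi_\sigma^{-1}\times\mathrm{id})X_P\subseteq X_Q,$$
and symmetrically for the second stack. With $g(p)=p/2$, translate the limit rule into
$$X_L\circ\{(u_\epsilon,(1,0))\}\subseteq Y,\qquad(\Phi_3^{-1}\times g)Y\subseteq Y,\qquad Y\circ\{(u_\epsilon,u_\epsilon)\}\subseteq X_W.\tag{$*$}$$
Forbid $(u_\epsilon,u_\epsilon)$ in $X_W$. We claim that a closed solution exists iff $W(\epsilon,\epsilon)$ fails in the least model.

(⇒) The sets $\{(v,w):(u_v,u_w)\in X_P\}$ satisfy the ordinary rules. If $(u_{3^nv},u_\epsilon)\in X_L$, then $(u_v,(2^{-n},0))\in Y$. If this holds for infinitely many $n$, closedness puts $(u_v,u_\epsilon)$ in $Y$ and hence in $X_W$. So these sets form a model in which $W(\epsilon,\epsilon)$ fails.

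(⇐) Interpret the predicates in the least model and set
$$X_P=\{(p,q)\in K^2:\ \ell_v(p)+\ell_w(q)\ge1\text{ whenever }P(v,w)\text{ fails}\}.$$
The forbidden point is omitted by (1), and facts hold by (2). Intersections hold because a false conclusion has a false premise. For a pop, a false $Q(v,w)$ gives a false $P(\sigma v,w)$, whose inequality transforms into the required one by (1). For a push, consider a false $Q(v,w)$. If $v=\sigma v'$, use the inequality of the false $P(v',w)$. Otherwise, use (2).

Call $(v,j)\in\Sigma^*\times\mathbb Z$ a *bound* if $L(3^nv,\epsilon)$ fails for all natural numbers $n>j$. Set
$$Y=\{(p,(h,0)):\ p\in K,\ 0\le h\le1,\ \ell_v(p)+2^jh\ge1\text{ for all bounds }(v,j)\}.$$
We check the three inclusions of $(*)$.

- In the first, $h=1$. The inequality is trivial for $j\ge0$. For $j<0$, $L(v,\epsilon)$ fails, so $\ell_v(p)\ge1$.
- The second follows from (1), because $(3v,j-1)$ is a bound whenever $(v,j)$ is.
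- In the third, $h=0$. Let $W(v,w)$ fail. If $w\ne\epsilon$, use (2). Otherwise, the limit rule implies that some $(v,j)$ is a bound, so $\ell_v(p)\ge1$.

All these sets are compact and convex. Lemma 4.1 now proves Theorem 5.2(d). ∎

### E.3 ExpressivE

**Upper Bound.** Keep one coordinate in which $\phi$ fails, and one witnessing each unsatisfiable body of $\Psi$. By Lemma B.1, $2|\Psi|+1$ coordinates suffice. In one coordinate, satisfiability of a body and validity of an implication are fixed first-order formulas in at most 18 parameters, hence quantifier-free formulas of constant size. Lemma B.1 combines them into an existential sentence of polynomial size.

**Source Problem.** It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$, and $xy=1$ have a solution with all variables in $[\frac12,2]$ (Abrahamsen et al., 2018). Let $\mu(a,b,c)=(1-c)a+cb$, and write $\bar x=x/2=\mu(\frac14,1,t_x)$ with $t_x\in[0,1]$. The equations become
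$$\bar x=\tfrac12,\qquad\mu(\bar x,\bar y,\tfrac12)=\mu(0,\bar z,\tfrac12),\qquad\mu(0,\bar x,\bar y)=\tfrac14.$$
We build a system in $\Omega=[0,1]^2$. A set *holds* the value $a$ if it contains $(a,a)$.

**Unknowns.** In this paragraph and the next two, points of $P$ are written in coordinates that identify $\Omega$ with $[-8,8]^2$. For each unknown, take a variable $P$ containing $(0,\pm6)$ and the four points $(\pm4,\pm4)$. Consider five segments parameterized by $t\in[0,1]$:
$$\gamma_+=(2,5+2t),\quad\gamma_-=(-2,7-2t),\quad\gamma_1=(4+t,0),\quad\gamma_2=(-4-t,0),\quad\gamma_3=(0,-6-t).$$
For a segment $\gamma$ with components $\gamma^h,\gamma^t$, the term
$$P^\gamma=I\cap\big(\{(s,\gamma^h(s))\}_{s}\circ(P\cap\gamma)\circ\{(\gamma^t(s),s)\}_{s}\big)$$
holds exactly the $s$ with $\gamma(s)\in P$. Thus $P^{\gamma_-}$ holds $1$, and the other four terms hold $0$. Include those four terms in a variable $U$, and require $U\cap P^{\gamma_-}\subseteq V$.

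*If $P$ is cut out of $\Omega$ by at most four closed half-planes, then $V$ holds some value.* If some endpoint $o_i=\gamma_i(1)$, $i=1,2,3$, lies in $P$, then $V$ holds $1$. Otherwise, each $o_i$ is cut off by a half-plane. The midpoint of $o_i$ and another $o_j$, or of $o_i$ and a point of $\gamma_\pm$, lies in $[-4,4]^2\subseteq P$. So these three half-planes are distinct and contain $\gamma_\pm$. Let $H$ be the fourth, or the whole plane if there is none. The closed sets $\{t:\gamma_\pm(t)\in H\}$ are nonempty. They cover $[0,1]$, since the midpoint of $\gamma_+(t)$ and $\gamma_-(t)$ is $(0,6)\in H$. By connectedness they intersect, and $V$ holds any common element.

*Every single value $t\in[0,1]$ can be attained.* Let $P$ be the parallelogram $|x|\le4$, $|y-(t-\frac12)x|\le6$. Then $P^{\gamma_+}$ holds exactly $[0,t]$, $P^{\gamma_-}$ holds exactly $[t,1]$, and the other terms hold only $0$. Take $U=P^{\gamma_+}$ and $V=\{(t,t)\}$.

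**Arithmetic.** If $A,B,C$ hold $a,b,c$, then $M$ holds $\mu(a,b,c)$ under the inclusions
$$\{(0,0)\}\circ\Omega\circ A\subseteq L,\qquad\{(1,1)\}\circ\Omega\circ B\subseteq L,\qquad I\cap(\Omega\circ C\circ L)\subseteq M.$$
For singleton inputs, we can take a segment for $L$ and a singleton for $M$.

**Equations.** The goal $D$ satisfies $I\subseteq D$ and $D\circ D\subseteq D$. For each equation, with sides held by $A$ and $B$, add $A\circ\Omega\circ B\subseteq D$ and $B\circ\Omega\circ A\subseteq D$.

Suppose that $D$ is closed and contains some $(a,b)$ with $a<b$. Iterating along the segment from $(a,b)$ to $(1,1)$ and taking the limit gives $(a,1)\in D$. The segment from $(0,0)$ to $(a,1)$ then gives $(a^n,1)\in D$ for all $n\ge1$, so $(0,1)\in D$. A closed solution thus forces every equation.

**Correctness.** Only a fixed set of constants occurs, so Lemma 4.1 produces $\Psi,\phi$ in polynomial time. If the equations have a solution, use the sets described above and $D=I$. Every relation then names a point, segment, or parallelogram, so ExpressivE separates $\Psi$ from $\phi$.

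Conversely, let an ExpressivE configuration satisfy $\Psi$ and violate $\phi$ at $(x_0,x_1)$. Pull back each coordinate $j$ along $t\mapsto(1-t)x_0(j)+tx_1(j)$. Every factor becomes a subset of $\Omega$ cut out by at most four closed half-planes. Go through the patterns in their order of construction. If the earlier ones hold in every coordinate, the arguments above exhibit an instance of the next body in every coordinate. By Lemma B.1, the next pattern holds in every coordinate as well. A coordinate in which $(x_0,x_1)$ misses the goal therefore yields a closed solution. Any values held there by the variables $V$ solve the equations. This proves Theorem 5.2(a).

For Corollary 5.3(b), apply the construction to $\mu(0,t,t)=\frac12$. With rational parameters, $\phi$ would fail at a rational pair. The pulled-back set $V\cap I$ would then be a nonempty rational polytope, giving a rational $t$ with $t^2=\frac12$. ∎

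## F Proofs of the Dichotomies

### F.1 The Tractable Cases

The *hull configuration* of $G$ gives $r$ the convex hull of all $(\mathbf e_a,\mathbf e_b)$ with $r(a,b)\in G^*$ (Gutiérrez-Basulto & Schockaert, 2018). It makes exactly $G^*$ true, since these points are vertices of $\Delta^2$. It clearly satisfies the Sym, Inv, and Hier patterns. For Comp, convex combinations $(x,y)=\sum\lambda_{ab}(\mathbf e_a,\mathbf e_b)$ and $(y,z)=\sum\nu_{bc}(\mathbf e_b,\mathbf e_c)$ give
$$(x,z)=\sum_{a,b,c:\ y_b>0}\frac{\lambda_{ab}\nu_{bc}}{y_b}(\mathbf e_a,\mathbf e_c).$$

**Realization.** Let $G=G^+$, and suppose that $F$ lacks Int. The hull configuration is contained in every pulled-back realization. Hence an instance is realizable iff $G^*\cap G^-=\emptyset$ and the hull configuration satisfies the negative patterns. Linear programming checks this in polynomial time.

The remaining tractable case is $F\subseteq F_2$. Here $G^*\cap G^-=\emptyset$ is necessary and sufficient, since the polytopes
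$$r=\{(x,y)\in\Delta^2:\ x_a+y_b\le1\text{ whenever }r(a,b)\notin G^*\}$$
satisfy $\Psi$ and make exactly $G^*$ true.

**Capturing.** Let $G$ be the disjoint union of all consistent positive bodies. Without Comp, each component of $G^*$ uses only the pairs $(0,1),(1,0),(1,2),(2,1)$. Without Sym and Inv, it uses only $(0,1),(1,2),(0,2)$. In both cases, the corresponding vectors $(\mathbf e_a,\mathbf e_b)$ of all components are linearly independent. Convex hulls therefore commute with intersections, and the hull configuration satisfies Int and Excl.

Anti follows in the first case by the same independence. In the second case, $\sum_a\iota(a)(y_a-x_a)$ is positive on every region, where $\iota(a)\in\{0,1,2\}$ is the position of $a$ in its body. Every non-entailed implication fails on its own component, so $\Psi$ is captured exactly and exclusively.

If $F$ lacks Int, test separation for each non-entailed positive pattern, as above. These polynomially many conditions are necessary. If they all hold, take the hull configuration of the disjoint union of the bodies used. It satisfies the negative patterns, because a violating point would restrict, after rescaling, to a violating point in one component. So capturing is in P. ∎

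### F.2 Undecidability of Capturing

Let $F$ contain Int, Comp, and Sym or Inv. Eliminate Hier from the instances of Appendix E.1, so that $\Psi$ and $\phi$ are $F$-patterns. Their separation problem is undecidable for every class of convex configurations that contains the one-dimensional polygon configurations.

A class separates $\Psi$ from $\phi$ iff it captures, exactly and exclusively, some set $\Psi'\supseteq\Psi$ of $F$-patterns over $\mathbf R$ that does not entail $\phi$. For the forward direction, let $\Psi'$ consist of all $F$-patterns satisfied by a separating configuration. The converse is immediate. The candidates $\Psi'$ form a computable finite list, so capturing is undecidable. This completes Theorem 5.4. ∎

### F.3 Undecidability of Realization

We reproduce the inclusions of Appendix D using only triples, Hier, and Int. Pull back to the simplex of the entities, and identify each convex subset of $\Delta^2$ with the cone that it spans. Int gives intersections of cones, and Hier patterns with a common head give sums. Any directed graph, listed in $G^+$ under a fresh relation, gives the cone of its edges. As in Lemma 4.1, each relation must contain the cone that it names and may equal it. We abbreviate a diagonal vector $(v,v)$ by $v$.

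**Constants.** The entities form three disjoint blocks $\{o_i\}\cup L_i$, $i=0,1,2$, with $|L_i|=9\cdot4^n$. Let $z_i$ and $w_i$ be the indicator vectors of $\{o_i\}$ and $L_i$, and let $c_i=z_i+w_i$.

A nonnegative combination of edges is diagonal iff its weights form a circulation. Intersecting the cone of a directed cycle with the cone of all loops therefore gives the ray of the cycle's indicator vector. This constructs the ray of every nonzero 0/1 vector.

For $1\le k\le|L_i|$, take $k$ directed cycles through $o_i$ whose other vertices partition $L_i$. Intersect their cone with $\operatorname{cone}(z_i,w_i)$. All cycles must then carry equal weight, which gives the ray of $kz_i+w_i$.

Identify $(x,y)\in[0,1]^2$ with the ray of $c_0+xc_1+yc_2$. This preserves convex sets and polygons. The corners of $\Omega$, including $u(1)$, become 0/1 vectors.

**Scalings.** For $\lambda=a/b$, put $(k_0,k_1,k_2)=(b^2,ab,a^2)$. Given $X\subseteq\Omega$, form
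$$X'=\big(X+\operatorname{cone}(z_0,z_1,z_2)\big)\cap\operatorname{cone}(k_iz_i+w_i:i=0,1,2),\qquad X''=\big(X'+\operatorname{cone}(w_0,w_1,w_2)\big)\cap\Omega.$$
The six vectors $z_i,w_i$ are linearly independent. So the first step sends $\sum\xi_ic_i$ to $\sum\xi_i(k_iz_i+w_i)$. The second sends this to $\sum k_i\xi_ic_i$, provided that the result lies in $\Omega$. Thus $X''=T_\lambda X$. We need only $\lambda\in\{2,3,\frac12,\frac13,2^{-n}\}$, for which $k_i\le|L_i|$.

**The Instance.** Impose the displayed inclusions of Appendix D, and replace the forbidden point by
$$T_{2^{-n}}\{u(1)\}\cap X_{q_0}\subseteq h.$$
By Proposition D.1, if the machine rejects, then $h$ contains a diagonal point in every convex realization. If it accepts, there is a polytope realization with $h=\emptyset$. Finish according to the available type.

- *Excl:* add $h\subseteq\tilde h$ and $h\cap\tilde h=\emptyset$.
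- *Anti:* declare $h$ anti-symmetric.
- *Comp:* let $c$ be true for all entity pairs, add $c\circ h\subseteq\tilde h$ and $\tilde h\circ c\subseteq g$, and put $g(o_0,o_0)$ in $G^-$.

The instance is realizable by polytopes for $e\in A$, and by no convex configuration for $e\in B$. Only its triples depend on $n=2^e$. Eliminating Hier completes Theorem 5.5. ∎
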